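\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm{e}}}
\newcommand{\kb}{\bar{\kappa}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\Alg}{\mathcal{A}^*}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Learning Channel Codes from Sparse Data: A Sharp Threshold for Hidden Binary Symmetric Channels}
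\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what a learning-based channel code can achieve when a typical symbol occurs only a few times in the training set. The alphabet sizes $|\X|$, $|\Y|$ and the training size $m$ grow proportionally. A single learning algorithm, of exponential complexity, is constructed together with a data-dependent error bound valid on every discrete memoryless channel. If the transition probabilities are $\mathcal{O}(1/|\Y|)$ and the outputs are asymptotically equiprobable, it attains a positive rate once the limit of $m/\sqrt{|\X||\Y|}$ exceeds $\rho^{-2}$, where $\rho$ is the limiting maximal correlation. This threshold is sharp for a binary symmetric channel hidden behind unknown balanced partitions of the alphabets: at or below it, no positive rate can be learned with blocklength $o(|\Y|)$. For this channel, the least error probability of a learned code of any fixed size and blocklength converges to that of an explicit known channel.
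\end{abstract}

\section{Introduction}

Short-packet systems are increasingly designed from measurements instead of channel models. When a model is available, the bounds of Polyanskiy, Poor, and Verd\'u \cite{PPV} describe the best code of a given length. Bernardo, Zhu, and Evans \cite{BZE} carried this framework over to a discrete memoryless channel (DMC) that is seen only through $m$ training pairs. They defined \emph{learning-based channel codes} and bounded their performance by that of the empirical channel, up to a penalty.

The penalty makes these bounds vacuous when $m\ll|\X||\Y|$. The guarantee of Liu, Zhang, and Poor \cite{LZP} for learned decoding metrics likewise needs $m$ superlinear in $|\X||\Y|$. Both results cover all DMCs and, in effect, estimate every transition probability. Related work treats additive noise \cite{Wei}, the estimation of capacity \cite{Egg}, and the estimation of maximal correlation functions from large samples \cite{HX}. To our knowledge, it has not been asked what happens to learned codes when both alphabets are so large that a typical symbol is seen only a few times.

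One might expect the best rate to grow gradually with the fraction of symbols seen. In this paper, we show that it can stay at zero until $m$ passes a threshold. We let $|\X|$, $|\Y|$ and $m$ grow proportionally. Our main examples are \emph{lifts}: a fixed positive channel hidden behind unknown partitions of the two alphabets, with asymptotically equiprobable outputs. The contributions are the following.
\begin{itemize}
\item \textbf{Achievability:} We give a data-dependent error bound, valid on every DMC, that does not involve $|\X||\Y|$ (Theorem~\ref{th:ach}).
\item \textbf{Converse:} On a lift, and at blocklength $o(|\Y|)$, we bound all learned codes through one auxiliary DMC (Theorem~\ref{th:conv}). In this setting one algorithm, given an arbitrarily small fraction of extra data, matches every learner that knows the channel up to relabeling (Theorem~\ref{th:opt}).
\item \textbf{Threshold:} On any channel with transition probabilities $\mathcal{O}(1/|\Y|)$ and asymptotically equiprobable outputs, this algorithm attains a positive rate when $m/\sqrt{|\X||\Y|}>\rho^{-2}$ in the limit, where $\rho$ is the maximal correlation (Theorem~\ref{th:thr}).
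\item \textbf{Exact Performance:} For balanced lifts of the binary symmetric channel (BSC), the threshold is sharp at blocklength $o(|\Y|)$. We find the learned capacity, the limiting error probability at each fixed blocklength, and the dispersion (Theorem~\ref{th:bsc} and Corollary~\ref{cor}).
\end{itemize}

The training set of a lift is a sparse bipartite block model, and the value of the threshold is the Kesten--Stigum bound \cite{KS,EKPS}. That bound is known to govern the detection of two communities \cite{MNS1,MNS2,Mas}, including bipartite models with very unequal sides \cite{FP}. The best clustering accuracy in the two-community model was determined in \cite{MNS3,YP}. We borrow the comparison with trees from these works and the fixed-point argument from \cite{YP}. We also use pinning \cite{Mon,RT}, a small fraction of revealed labels \cite{KMS}, and exhaustive guessing of the labels of a sample \cite{AKK}.

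What is new is the coding theorems. A clustering converse does not directly give a coding converse, because the encoder chooses its inputs after seeing the data and the decoder can keep learning from the received block. A clustering algorithm, in turn, does not certify a code on a channel that may violate the model.

Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:non} and~\ref{sec:asy} contain the non-asymptotic and the asymptotic results, and Section~\ref{sec:sum} lists what remains open. The main proofs are in the appendices.

\emph{Notation:} Logarithms are natural, $h$ is the binary entropy function, $[k]=\{1,\dots,k\}$, and $\mathcal{Q}$ is the Gaussian tail function. We write $\TV$ for total variation distance and $\KL$ for relative entropy. Two channels are \emph{within} $\eta$ if their corresponding rows are at $\TV$ distance at most $\eta$. For a known channel $W$, $C(W)$ is the capacity and $\epsilon^*(W)$ is the least average error probability with $M$ messages and blocklength $n$. \emph{Rate} $R$ means $M=\lceil e^{nR}\rceil$. An event holds w.h.p.\ if its probability tends to one.

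\section{Problem Formulation}\label{sec:form}

Let $W$ be a DMC from $\X$ to $\Y$, and put $N=|\Y|$. The training set $\D_m$ consists of $m$ independent pairs with law $P_{XY}(x,y)=W(y|x)/|\X|$. Its \emph{graph} is the bipartite multigraph on $\X\sqcup\Y$ with one edge per pair.

\begin{definition}[after \cite{BZE}]
A learning algorithm maps $\D_m$, and possibly private randomness, to a deterministic encoder $[M]\to\X^n$ and decoder $\Y^n\to[M]$. Let $\Pe$ be their average error probability on $W$. The algorithm is an $(M,n,\epsilon,\delta)$ learning-based code for $W$ if $\PP\{\Pe\le\epsilon\}\ge1-\delta$.
\end{definition}

An algorithm could have $W$ built in, so a converse must say what is unknown. As in competitive distribution estimation \cite{OS}, we withhold only the names of the symbols. A \emph{relabeling} of $W$ permutes $\X$ and $\Y$. We write $\epsilon^*_{m,\delta}(W)$ for the infimum of those $\epsilon$ for which one algorithm is an $(M,n,\epsilon,\delta)$ code for all relabelings of $W$.

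All limits are taken along a sequence of channels $W=W_N$ with $N\to\infty$ and
\begin{equation}\label{eq:sparse}
m/|\X|\to a,\qquad m/|\Y|\to b,\qquad 0<a,b<\infty .
\end{equation}

\begin{definition}
The sequence is \emph{flat} if $NW(y|x)\le\kb$ for a constant $\kb$ and $\max_y|NP_Y(y)-1|\to0$.
\end{definition}

\begin{definition}
Let $K$ be a channel with positive entries between finite sets $\cU$ and $\cV$. Given surjective \emph{label} maps $\sigma:\X\to\cU$ and $\tau:\Y\to\cV$, the \emph{lift} of $K$ is
\[
W(y|x)=\frac{\kappa_N(\sigma_x,\tau_y)}{N},\qquad
\kappa_N(u,v)=\frac{NK(v|u)}{|\tau^{-1}(v)|}.
\]
In a \emph{sequence of lifts of $(p,K)$}, the channel $K$ is fixed, the input label frequencies tend to a positive pmf $p$, and the output label frequencies tend to $q=pK$.
\end{definition}

Such a sequence is flat, and $\kappa_N(u,v)\to\kappa(u,v)=K(v|u)/q(v)$. For lifts we choose $\kb$ with $1/\kb\le\kappa_N\le\kb$. If the labels are known, a lift is exactly as good as $K$, so any loss is due to learning. We ask two questions.
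\begin{itemize}
\item \emph{How large must $a$ and $b$ be before a positive rate can be learned?}
\item \emph{Beyond that point, is there a known channel on which optimal codes perform exactly as the best learned codes do?}
\end{itemize}

\section{Non-asymptotic Performance Bounds}\label{sec:non}

We begin with two known tools.

\begin{proposition}[\textbf{Pinning}, cf.\ \cite{Mon,RT}]\label{pr:pin}
Let $(\tau,D,Z)$ be random, with $\tau\in\cV^{\Y}$. Independently, draw i.i.d.\ uniform \emph{pins} $J_1,J_2,\dots\in\Y$ and a uniform $T\in\{t,\dots,2t-1\}$. Put $S_i=(J_l,\tau_{J_l})_{l\le i}$ and $F=(D,T,S_T)$. Then
\[
\frac1N\sum_y\E\,\TV\big(P_{\tau_y|F,Z},P_{\tau_y|F}\big)\le\sqrt{\frac{I(\tau;Z|D)}{2t}}.
\]
\end{proposition}
\begin{proof}
By the chain rule, $\frac tN\sum_yI(\tau_y;Z|F)$ equals $I(S_{2t};Z|D,S_t)$, which is at most $I(\tau;Z|D)$. Apply the inequalities of Pinsker and Jensen.
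\end{proof}

\begin{proposition}[\textbf{Compound channels} \cite{BBT}]\label{pr:comp}
Let $\mathcal{W}$ be any set of DMCs on fixed finite alphabets. At each rate below $\max_P\inf_{W'\in\mathcal{W}}I(P,W')$ there are codes whose error probability vanishes uniformly on $\mathcal{W}$ as $n\to\infty$.
\end{proposition}

\subsection{Achievability Result}

Split $\D_m$ into parts $\D'$ and $\D''$ of fixed sizes. From $\D'$ and private randomness, build a finite family $\cG$ of quantizers $g:\Y\to[k]$. Call an input \emph{heavy} if it occurs at least $d$ times in $\D''$, and let $L$ be the number of heavy inputs. The \emph{$g$-type} of a heavy input is the empirical distribution of $g(y)$ over its first $d$ occurrences in $\D''$.

Put $\beta=(d+1)^{-k-1}$. A $g$-type is \emph{popular} if at least $\beta L$ heavy inputs have it. Let $\hat W_g$ be the DMC whose rows are the popular $g$-types. Let $\epsilon^*_\eta(\hat W_g)$ be the least error probability that one code guarantees on all channels within $\eta$ of $\hat W_g$.

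\begin{theorem}\label{th:ach}
For each $\eta>0$ there is a learning algorithm with the following property on every DMC. Conditionally on $\D'$, $\cG$ and the inputs of $\D''$, with $L\ge1$,
\begin{equation}\label{eq:ach}
\Pe\le\min_{g\in\cG}\epsilon^*_\eta(\hat W_g)\le\min_{g\in\cG}\epsilon^*(\hat W_g)+n\eta
\end{equation}
except with probability at most
\begin{equation}\label{eq:fail}
\frac1\beta\left(\frac{\ln|\cG|}{L}+2^{k+1}e^{-2d\eta^2}\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:ach}.
\end{proof}

Under \eqref{eq:sparse}, any fixed fraction of the data makes $L$ proportional to $N$. The learner can then test $e^{cN}$ quantizers for a small $c>0$. This is enough to try every guess for the labels of a small fraction of the outputs.

\subsection{Converse Result}

Let $W$ be a uniformly random relabeling of a lift. Let $D$ consist of the training set and the learner's private randomness, and form $F$ as in Proposition~\ref{pr:pin}. With $\pi_y=P_{\tau_y|F}$, the \emph{pinned channel} from $\cU$ to $\Y$ is
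\begin{equation}
\tW(y|u)=\frac1N\sum_v\kappa_N(u,v)\,\pi_y(v).
\end{equation}
It is a function of $F$ and does not depend on the learner.

\begin{theorem}\label{th:conv}
Let $t\ge1$ and $\zeta=\kb\sqrt{n\ln(2|\cU|\kb)/t}$. For every learning algorithm, $\epsilon\in[0,1)$ and $\xi>0$,
\begin{equation}\label{eq:c1}
\PP\{\Pe\le\epsilon,\ \epsilon^*(\tW)\ge\epsilon+\xi\}\le n\zeta/\xi
\end{equation}
and
\begin{multline}\label{eq:c2}
\PP\{\Pe\le\epsilon,\ \ln M\ge n(C(\tW)+2\xi)\}\\
\le\frac1{1-\epsilon}\left(\frac{4(\zeta+n^{-1/2})\ln\kb}{\xi}+e^{-n\xi}\right).
\end{multline}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:conv}.
\end{proof}

One transmission reveals only $\mathcal{O}(n)$ nats about the labels, however its inputs are chosen. After $t\gg n$ labels have been pinned, this says almost nothing new about a typical output. The channel then behaves as if it were memoryless with law $\tW$.

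\section{Asymptotic Results}\label{sec:asy}

We first define one algorithm $\Alg$. Besides the alphabets, the data, $M$ and $n$, it takes only a confidence parameter $\delta_0\in(0,1)$. It has a \emph{level} for each $j=2,\dots,N$.

Level $j$ puts the last $\lfloor m/j\rfloor$ pairs in $\D''$ and sets $\delta_j=2^{-j}\delta_0$ and $k=(j^2+1)^j$. It fixes $\eta\in(0,1/j]$ and then $d\ge j$, depending only on $j$ and $\delta_0$, such that
\begin{equation}\label{eq:par}
\eta\ln k+h(\eta)\le1/j,\qquad 2^{k+1}e^{-2d\eta^2}\le\beta\delta_j/2 .
\end{equation}
It sets $t=\lfloor\beta\delta_j\E[L]/(8\ln j)\rfloor$, which does not depend on $W$, and draws pins $J_1,\dots,J_{2t}$. Its family $\cG_j$ contains all quantizers of the following two kinds.
\begin{itemize}
\item \emph{Posterior quantizers.} Choose class sizes for input and output labels in $[j]$, weights $w(u,v)\in N^{-2}[N^2]$, an integer $T\in[t,2t)$, and labels for $J_1,\dots,J_T$. Give each labeling consistent with these choices, if there is one, probability proportional to $\prod_{(x,y)\in\D'}w(\sigma_x,\tau_y)$. Let $g(y)$ be the marginal of $\tau_y$, with entries rounded down to multiples of $j^{-2}$.
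\item \emph{Voting quantizers.} Choose $r\in[N]$, signs $\chi\in\{\pm1\}^t$, and an integer $|z|\le t+1$. Let $g(y)$ indicate whether $\sum\chi_i>z$, where the sum is over those $i\le t$ with $J_i$ at distance $2r$ from $y$ in the graph of $\D'$.
\end{itemize}
The level is \emph{active} if $t,L\ge1$ and $\ln|\cG_j|\le\beta\delta_jL/2$. The algorithm applies Theorem~\ref{th:ach} at each active level. It returns the code with the smallest bound $\min_g\epsilon^*_\eta(\hat W_g)$, and we call this bound $\hat\epsilon$. If no level is active, it returns any code and $\hat\epsilon=1$. A union bound gives
\begin{equation}\label{eq:cert}
\PP\{\Pe\le\hat\epsilon\}\ge1-\delta_0\quad\text{on every DMC.}
\end{equation}
The construction is symmetric, so the law of $\hat\epsilon$ is the same for all relabelings of $W$. We assume \eqref{eq:sparse} from here on.

\begin{theorem}\label{th:opt}
Consider a sequence of lifts, and fix $\epsilon,\delta,\gamma\in(0,1)$. Suppose that for each $N$ some algorithm with $m$ samples is an $(M,n,\epsilon,\delta)$ code for all relabelings of $W$. Run $\Alg$ with $\lceil(1+\gamma)m\rceil$ samples. With probability at least $1-\delta-\delta_0-o(1)$:
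\begin{enumerate}
\item[(i)] if $M$ and $n$ are fixed, $\Alg$ attains $\Pe\le\epsilon+\gamma$;
\item[(ii)] if $n\to\infty$, $n=o(N)$, and the given codes have a fixed rate $R>\gamma$, then $\Alg$ attains $\Pe\le\gamma$ at rate $R-\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:opt}.
\end{proof}

Next, let $\rho_N$ be the maximal correlation of $P_{XY}$, that is, the largest correlation coefficient between a function of $X$ and a function of $Y$. For labels $(\sigma_0,\tau_0)$ with law $p(u)K(v|u)$, define the strong data processing constants
\[
s_1=\sup_{O-\sigma_0-\tau_0}\frac{I(\tau_0;O)}{I(\sigma_0;O)},\qquad
s_2=\sup_{O-\tau_0-\sigma_0}\frac{I(\sigma_0;O)}{I(\tau_0;O)},
\]
where the suprema are over the indicated Markov chains and $0/0=0$.

\begin{theorem}\label{th:thr}
(i) Consider a flat sequence with $ab\rho^4>1$, where $\rho=\liminf\rho_N$. There is $R_0>0$, depending only on $a,b,\rho,\kb$, such that $\Alg$ at rate $R_0$ has $\hat\epsilon\to0$ in probability whenever $n\to\infty$.

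(ii) Consider a sequence of lifts with $abs_1s_2\le1$, and fix $\delta\in(0,1)$. For fixed $M$ and $n$, $\epsilon^*_{m,\delta}(W)\to1-1/M$. If $n\to\infty$ and $n=o(N)$, then $\epsilon^*_{m,\delta}(W)\to1$ at every fixed positive rate.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:thr}.
\end{proof}

Part (i) assumes no hidden partition. In part (ii), some restriction on $n$ is needed: for fixed $N$ and $n\to\infty$, Proposition~\ref{pr:comp} gives every rate below $I(X;Y)$ with no training at all.

Now let $\cU=\cV=\{\pm1\}$, let $p$ be uniform, and let $K$ be the BSC with crossover probability $(1-\theta)/2$, $0<\theta<1$. We call a sequence of lifts of this pair a \emph{hidden BSC}. Here $s_1=s_2=\rho^2=\theta^2$ \cite{AG}, so the two parts of Theorem~\ref{th:thr} meet.

To describe the performance above the threshold, consider the update that replaces the law of $A\in[-1,1]$ by the law of
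\begin{equation}\label{eq:bp}
\tanh\Big(\sum_{i=1}^{\Delta}\operatorname{artanh}(\theta B_iA_i)\Big),\qquad \Delta\sim\mathrm{Poisson}(c).
\end{equation}
The $A_i$ are copies of $A$, the $B_i$ are signs with mean $\theta$, and all variables are independent. Start from $A=1$, and repeat the update with $c=a$ followed by the update with $c=b$. The laws after each pair of updates converge to the law of a variable $A^*$.

Let $W^*$ be the memoryless channel that maps $u\in\{\pm1\}$ to $uBA^*$, where $B$ is an independent sign with mean $\theta$. It is a BSC whose crossover probability $(1-\theta|A^*|)/2$ is drawn afresh at each use and shown to the receiver. Its capacity and dispersion are
\[
C^*=\E\ln(1+\theta BA^*),\qquad V^*=\mathrm{Var}[\ln(1+\theta BA^*)].
\]

\begin{theorem}\label{th:bsc}
Consider a hidden BSC and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] For all fixed $M$ and $n$, $\epsilon^*_{m,\delta}(W)\to\epsilon^*(W^*)$.
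\item[(ii)] If $n\to\infty$ and $n=o(N)$, then $\epsilon^*_{m,\delta}(W)\to0$ at fixed rates below $C^*$, and $\epsilon^*_{m,\delta}(W)\to1$ at fixed rates above $C^*$.
\item[(iii)] $C^*>0$ if and only if $ab\theta^4>1$.
\end{enumerate}
The limits in (i) and (ii) are attained by $\Alg$ with any $\delta_0<\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:bsc}.
\end{proof}

For example, take $|\X|=|\Y|=N$ and crossover probability $1/4$. With $m=4N$, the learner has seen about $98\%$ of the symbols, yet in the limit no code of fixed size and length beats guessing. With $m=4.01N$, a positive rate can be learned and certified.

\begin{corollary}\label{cor}
Consider a hidden BSC with $ab\theta^4>1$, and fix $\epsilon,\delta\in(0,1)$. Let $R^*_N(n)$ be the largest $(\ln M)/n$ with $\epsilon^*_{m,\delta}(W)\le\epsilon$. Both $\liminf_NR^*_N(n)$ and $\limsup_NR^*_N(n)$ have the expansion
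\[
C^*-\sqrt{\frac{V^*}{n}}\,\mathcal{Q}^{-1}(\epsilon)+\mathcal{O}\Big(\frac{\ln n}{n}\Big).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:cor}.
\end{proof}

This has the form of the normal approximation in \cite{BZE}, with $W^*$ in the role of the empirical channel.

\section{Summary and Future Work}\label{sec:sum}

On flat channels whose maximal correlation is bounded away from zero, a code of positive rate can be learned from a training set of order $\sqrt{|\X||\Y|}$, for alphabets of comparable size. For the hidden BSC we found the exact threshold and an explicit channel that describes the best learned codes.

Three limitations remain. The algorithm $\Alg$ searches exponentially many quantizers, and we make no claim about efficient learning. For general lifts, Theorem~\ref{th:opt} gives an asymptotically optimal learner but no formula for its rate, and the two conditions of Theorem~\ref{th:thr} need not meet. Finally, we did not treat alphabets of very different sizes, or converses for $n$ proportional to $|\Y|$, where the block itself supplies a useful amount of training.

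\begin{thebibliography}{99}
\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{BZE} N.~I. Bernardo, J.~Zhu, and J.~Evans, ``Learning channel codes from data: Performance guarantees in the finite blocklength regime,'' in \emph{Proc. IEEE ISIT}, 2023, arXiv:2304.10033.
\bibitem{LZP} J.~Liu, W.~Zhang, and H.~V. Poor, ``PAC learnability for reliable communication over discrete memoryless channels,'' arXiv:2401.13202.
\bibitem{Wei} N.~Weinberger, ``Generalization bounds and algorithms for learning to communicate over additive noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{Egg} M.~Egger, R.~Bitar, A.~Wachter-Zeh, D.~G\"und\"uz, and N.~Weinberger, ``Maximal-capacity discrete memoryless channel identification,'' arXiv:2401.10204.
\bibitem{HX} S.-L. Huang and X.~Xu, ``On the sample complexity of HGR maximal correlation functions for large datasets,'' arXiv:1907.00393.
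\bibitem{KS} H.~Kesten and B.~P. Stigum, ``Additional limit theorems for indecomposable multidimensional Galton--Watson processes,'' \emph{Ann. Math. Statist.}, vol.~37, 1966.
\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman, ``Broadcasting on trees and the Ising model,'' \emph{Ann. Appl. Probab.}, vol.~10, 2000.
\bibitem{MNS1} E.~Mossel, J.~Neeman, and A.~Sly, ``Reconstruction and estimation in the planted partition model,'' \emph{Probab. Theory Relat. Fields}, vol.~162, 2015.
\bibitem{MNS2} E.~Mossel, J.~Neeman, and A.~Sly, ``A proof of the block model threshold conjecture,'' \emph{Combinatorica}, vol.~38, 2018.
\bibitem{Mas} L.~Massouli\'e, ``Community detection thresholds and the weak Ramanujan property,'' in \emph{Proc. STOC}, 2014.
\bibitem{FP} L.~Florescu and W.~Perkins, ``Spectral thresholds in the bipartite stochastic block model,'' in \emph{Proc. COLT}, 2016.
\bibitem{MNS3} E.~Mossel, J.~Neeman, and A.~Sly, ``Belief propagation, robust reconstruction and optimal recovery of block models,'' \emph{Ann. Appl. Probab.}, vol.~26, 2016.
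\bibitem{YP} Q.~Yu and Y.~Polyanskiy, ``Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations,'' arXiv:2211.15242.
\bibitem{Mon} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{KMS} V.~Kanade, E.~Mossel, and T.~Schramm, ``Global and local information in clustering labeled block models,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' \emph{J. Comput. Syst. Sci.}, vol.~58, 1999.
\bibitem{OS} A.~Orlitsky and A.~T. Suresh, ``Competitive distribution estimation: Why is Good--Turing good,'' in \emph{Proc. NIPS}, 2015.
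\bibitem{BBT} D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacity of a class of channels,'' \emph{Ann. Math. Statist.}, vol.~30, 1959.
\bibitem{AG} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, 1976.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:ach}}\label{ap:ach}

Condition as in the statement. The first $d$ outputs of a heavy input $x$ are i.i.d.\ from $W(\cdot|x)$, independently across $x$. Call $x$ \emph{bad} for $g$ if its $g$-type is at $\TV$ distance more than $\eta$ from the law of $g(Y)$ given $x$. By Hoeffding's inequality and a union bound over subsets of $[k]$, this has probability at most $p_0=2^ke^{-2d\eta^2}$.

Let $L_g$ count the bad inputs. Then $\E e^{L_g}\le(1+(e-1)p_0)^L\le e^{2p_0L}$, so
\[
\E\max_gL_g\le\ln\sum_g\E e^{L_g}\le\ln|\cG|+2p_0L .
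\]
There are at most $(d+1)^k$ types, so every $g$ has a popular type. The algorithm takes the $g$ that minimizes $\epsilon^*_\eta(\hat W_g)$. For each popular type it picks a uniformly random heavy input of that type. It uses the code attaining $\epsilon^*_\eta(\hat W_g)$ on these inputs, and applies $g$ to each received symbol.

Inputs of different types form disjoint sets. Hence, given the data, some pick is bad with probability at most $L_g/(\beta L)$, and the mean of this is at most \eqref{eq:fail}. If no pick is bad, the channel in use is within $\eta$ of $\hat W_g$, which gives the first inequality in \eqref{eq:ach}. The second holds because $\TV$ is subadditive on products.\hfill$\square$

\section{Proof of Theorem~\ref{th:conv}}\label{ap:conv}

Let $\omega$ be the message, $U^n$ the labels of its codeword, and $Y^n$ the received block. Put $G=\one\{\Pe\le\epsilon\}$ and $Z_i=(G,\omega,U^n,Y^i)$. The triple $(\tau,D,Z_i)$ is independent of the pins and of $T$.

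Given $(\tau,D,Z_{i-1})$, the symbol $Y_i$ has law $\kappa_N(U_i,\tau_y)/N\le\kb/N$. Hence $I(\tau;Y_i|D,Z_{i-1})\le\ln\kb$. Since $\omega$ is independent of $(\tau,D)$,
\[
I(\tau;Z_i|D)\le\ln2+n\ln|\cU|+n\ln\kb .
\]
The law of $Y_i$ given $(F,Z_{i-1})$ is
\[
P_i(y)=\tfrac1N\,\E[\kappa_N(U_i,\tau_y)\mid F,Z_{i-1}].
\]
Proposition~\ref{pr:pin} with $Z=Z_{i-1}$ therefore gives
\begin{equation}\label{eq:step}
\E\,\TV\big(P_i,\tW(\cdot|U_i)\big)\le\zeta .
\end{equation}

\textbf{Error Bound:} Keep the law of $(F,Z_0)$, but generate $Y^n$ from $U^n$ through $\tW^n$. Replacing one kernel at a time, starting from the last, and using \eqref{eq:step} shows that the joint law changes by at most $n\zeta$ in $\TV$.

The event $E$ in \eqref{eq:c1} is a function of $(F,G)$. Under the true law, $E$ and a decoding error occur together with probability at most $\epsilon\PP\{E\}$. Under the modified law, given $(F,G)$, the message is uniform and $U^n$ is a randomized encoding of it for $\tW$. Randomized encoding cannot beat $\epsilon^*(\tW)$, so the same event has probability at least $(\epsilon+\xi)\PP\{E\}$. Thus $\xi\PP\{E\}\le n\zeta$.

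\textbf{Rate Bound:} Let $Q$ be the capacity-achieving output law of $\tW$, so that $\KL(\tW(\cdot|u)\|Q)\le C(\tW)$ for all $u$. The entries of $Q$, $P_i$ and $\tW$ lie in $[1/(\kb N),\kb/N]$. On such laws, $P\mapsto\KL(P\|Q)$ is Lipschitz in $\TV$ with constant $4\ln\kb$.

Put $\imath_i=\ln(P_i(Y_i)/Q(Y_i))$. Then $|\imath_i|\le2\ln\kb$, and the mean of $\imath_i$ given $(F,Z_{i-1})$ is $\KL(P_i\|Q)$. The centered sum is a martingale with variance at most $4n\ln^2\kb$. Together with \eqref{eq:step}, this yields
\[
\E\Big(\sum_i\imath_i-nC(\tW)\Big)_+\le4(n\zeta+\sqrt n)\ln\kb .
\]
By Markov's inequality, $\sum_i\imath_i>n(C(\tW)+\xi)$ has probability at most $4(\zeta+n^{-1/2})(\ln\kb)/\xi$.

Let $E'=\{\ln M\ge n(C(\tW)+2\xi)\}$. If $Y^n$ were drawn from $Q^n$ given $(F,Z_0)$, decoding would succeed with probability $1/M$. The true law has density $\exp(\sum_i\imath_i)$ with respect to this one. On $E'\cap\{\sum_i\imath_i\le n(C(\tW)+\xi)\}$ the density is at most $Me^{-n\xi}$, so correct decoding there has probability at most $e^{-n\xi}$. On the other hand, $E'$ and correct decoding occur together with probability at least $(1-\epsilon)\PP\{G=1,E'\}$. This proves \eqref{eq:c2}.\hfill$\square$

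\section{Proof of Theorem~\ref{th:opt}}\label{ap:opt}

\begin{lemma}\label{le:level}
Fix a level $j$. For any sequence of DMCs satisfying \eqref{eq:sparse}:
\begin{enumerate}
\item[(a)] $t/N$ has a positive limit, and the level is active w.h.p.
\item[(b)] Let $g$ and $\mathcal{S}\subseteq\X$ be independent of $\D''$ given the channel. W.h.p., if $|\mathcal{S}|\ge4|\X|/j$, then some popular $g$-type is within $\eta$ of the law of $g(Y)$ given some $x\in\mathcal{S}$.
\item[(c)] Let $n\to\infty$ at a fixed rate $R$. Then $\hat\epsilon$ is at most a deterministic $o(1)$ whenever the level is active and $C(\hat W_g)>R+2/j$ for some $g\in\cG_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\E[L]/|\X|\to\PP\{\mathrm{Poisson}(a/j)\ge d\}>0$. Changing one pair of $\D''$ affects at most two inputs, so $\mathrm{Var}[L]=\mathcal{O}(N)$ by the Efron--Stein inequality. Counting the choices gives
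\[
\ln|\cG_j|\le2t\ln j+\mathcal{O}(\ln N)\le\beta\delta_j\E[L]/4+\mathcal{O}(\ln N).
\]

(b) Condition on the channel, $g$ and $\mathcal{S}$. By \eqref{eq:par}, $p_0\le1/2$. So the number of heavy inputs in $\mathcal{S}$ that are not bad has mean at least $2\E[L]/j$. Its variance is again $\mathcal{O}(N)$, and w.h.p.\ it exceeds $L/j$. Then at least $L/(j(d+1)^k)\ge\beta L$ of these inputs share one type.

(c) The entropies of two laws on $[k]$ at $\TV$ distance at most $\eta$ differ by at most $\eta\ln k+h(\eta)\le1/j$. Channels within $\eta$ thus have mutual informations within $2/j$. Apply Proposition~\ref{pr:comp} to each of the finitely many possible $\hat W_g$.
\end{proof}

\begin{lemma}\label{le:sim}
Consider a randomly relabeled sequence of lifts. Let $\tW$ be the pinned channel formed from $\D'$, $t$ and the pins of level $j$. There is a constant $c_0$ such that, for every sufficiently large fixed $j$, w.h.p.\ some $g\in\cG_j$ satisfies
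\[
\epsilon^*(\hat W_g)\le\epsilon^*(\tW)+\frac{c_0n}{j},\qquad C(\hat W_g)\ge C(\tW)-\frac{c_0}{j}.
\]
\end{lemma}
\begin{proof}
Given $F$, the labels have law proportional to $\prod_{\D'}\kappa_N(\sigma_x,\tau_y)$ on the labelings with the true class sizes and pinned values. Take the posterior quantizer $g$ with these sizes and values, the true $T$, and $w$ equal to $\kappa_N/\kb$ rounded up. It is a function of $F$. Rounding changes each of the $\mathcal{O}(N)$ factors by a relative $\mathcal{O}(N^{-2})$, so the computed marginals are $\pi_y+\mathcal{O}(1/N)$.

For large $N$, the function $N\tW(\cdot|u)$ therefore varies by at most $2\kb/j$ on each cell of $g$. Let $\tW_g$ be $\tW$ followed by $g$. Drawing a uniform element of the observed cell turns $\tW_g$ into a channel within $\kb/j$ of $\tW$, with entries in $[1/(\kb N),\kb/N]$. On such laws, entropy is Lipschitz in $\TV$ with constant $2\ln\kb$. Hence
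\begin{align*}
\epsilon^*(\tW_g)&\le\epsilon^*(\tW)+n\kb/j,\\
C(\tW_g)&\ge C(\tW)-4\kb(\ln\kb)/j .
\end{align*}

For an input with label $u$, the true law of $g(Y)$ is
\[
K_g(z|u)=\frac1N\sum_{y:\,g(y)=z}\kappa_N(u,\tau_y).
\]
Its mean given $F$ is $\tW_g(z|u)$. Expanding into covariances, its expected conditional variance is at most
\[
\frac{\kb^2}{N^2}\sum_{y,y'}\E\,\TV(P_{\tau_y|F,\tau_{y'}},\pi_y)\le\kb^2\sqrt{\frac{\ln|\cV|}{2t}},
\]
by Proposition~\ref{pr:pin} with $Z=\tau_{y'}$. So w.h.p.\ $K_g$ is within $\eta$ of $\tW_g$.

For large $j$, Lemma~\ref{le:level}(b) applies to every class $\sigma^{-1}(u)$. Thus w.h.p.\ each row of $K_g$ is within $\eta$ of a row of $\hat W_g$. The last two approximations together cost at most $2n/j$ in error probability and $4/j$ in capacity.
\end{proof}

To prove the theorem, relabel $W$ at random. This leaves the law of $\hat\epsilon$ unchanged. Take $j$ so large that $\D'$ contains at least $m$ pairs, and let the competing algorithm use the first $m$. Apply Theorem~\ref{th:conv} to the training set $\D'$, with the $t$ of level $j$. In both cases $\zeta\to0$.

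In case (i), \eqref{eq:c1} gives $\epsilon^*(\tW)<\epsilon+\gamma/2$ with probability at least $1-\delta-o(1)$. For large $j$, Lemmas~\ref{le:level}(a) and~\ref{le:sim} and \eqref{eq:ach} then give $\hat\epsilon\le\epsilon+\gamma$ with probability at least $1-\delta-o(1)$.

In case (ii), \eqref{eq:c2} gives $C(\tW)>R-\gamma/2$ with probability at least $1-\delta-o(1)$. For large $j$, Lemmas~\ref{le:level} and~\ref{le:sim} then give $\hat\epsilon=o(1)$ at rate $R-\gamma$ with such probability. In both cases \eqref{eq:cert} finishes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{th:thr}}\label{ap:thr}

\textbf{Local Structure:} Define a marked random tree whose root is an output with mark drawn from $P_Y$. An output marked $y$ has $\mathrm{Poisson}(b)$ input children with i.i.d.\ marks from $P_{X|Y}(\cdot|y)$. An input marked $x$ has $\mathrm{Poisson}(a)$ output children with i.i.d.\ marks from $W(\cdot|x)$. The following approximation is standard.

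\begin{lemma}\label{le:loc}
Consider a flat sequence, and fix $\ell$ and $r$. In the graph of $\D_m$, mark each vertex by its symbol. The balls of radius $2r$ around $\ell$ independent uniform outputs are w.h.p.\ disjoint trees. Their joint law is within $o(1)$ in $\TV$ of $\ell$ independent copies of the marked tree, cut at depth $2r$. If $t/N\to\alpha$, the numbers of pins $J_1,\dots,J_t$ at their output vertices are asymptotically i.i.d.\ $\mathrm{Poisson}(\alpha)$, independently of the marks.
\end{lemma}
\begin{proof}
Explore the balls one vertex at a time. After boundedly many edges have been exposed, the other pairs are i.i.d.\ from $P_{XY}$ conditioned to avoid the processed vertices. By flatness this conditioning removes mass $\mathcal{O}(1/N)$, and the entries of $W$ and $P_{X|Y}$ are $\mathcal{O}(1/N)$. So the number of new edges at the next vertex is binomial with mean $a+o(1)$ or $b+o(1)$. Each new endpoint has the stated law up to $\mathcal{O}(1/N)$, and repeats a vertex with probability $\mathcal{O}(1/N)$. The tree sizes are tight, which proves the first two claims. The last is the Poisson limit of the multinomial law.
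\end{proof}

With $\ell=2$, Chebyshev's inequality shows that the average over $y$ of a uniformly bounded function of the ball differs from its mean on the tree by $o(1)$ in $L^2$.

\textbf{Part (i):} Let $\psi(X)$ and $\varphi(Y)$ attain the maximal correlation, with mean $0$ and variance $1$. Then $\E[\varphi|X]=\rho_N\psi$ and $\E[\psi|Y]=\rho_N\varphi$. The second identity and flatness give $|\varphi|\le\Gamma=2\kb/\rho$ for large $N$.

Fix $\rho_0<\rho$ with $ab\rho_0^4>1$. At level $j$, the graph of $\D'$ has limiting mean degrees $a'=(1-1/j)a$ and $b'=(1-1/j)b$, and $t/N\to\alpha>0$. For large $j$ and $N$, we have $a'\rho_N^2\ge a\rho_0^2$ and $b'\rho_N^2\ge b\rho_0^2$.

For the analysis only, draw independent signs $\chi_i$ with means $\varphi(J_i)/\Gamma$. At a tree vertex of depth $2r$, let $S$ be $\Gamma/\alpha$ times the sum of the signs of its pins. At a vertex of smaller depth, let $S$ be the sum of its children's values, divided by $a'\rho_N$ for an input and by $b'\rho_N$ for an output.

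By induction, the mean of $S$ given the mark is $\psi$ or $\varphi$ of the mark. At depth $2r$, $\E S^2=1+\Gamma^2/\alpha$. By the variance formula for a compound Poisson sum, a second moment $v$ becomes $1+v/(a'\rho_N^2)$ at an input parent and $1+v/(b'\rho_N^2)$ at an output parent. Two steps are thus bounded by the map
\begin{equation}\label{eq:ks}
v\mapsto1+\frac1{b\rho_0^2}+\frac{v}{ab\rho_0^4},
\end{equation}
which is a contraction. Let $v_0$ be its fixed point plus one. For a large enough $r=r(j)$, the root satisfies $\E S^2\le v_0$ and $\E[\varphi S]=1$. Note that $v_0$ does not depend on $j$.

Since $\E\varphi=0$,
\[
1=\int_{-\infty}^{\infty}\E[\varphi\one\{S>z\}]\,dz,
\]
and the integrand is at most $\Gamma v_0/z^2$ in absolute value. The range $|z|>4\Gamma v_0$ contributes at most $1/2$. So some $z$ has $\E[\varphi\one\{S>z\}]\ge2c_1$, where $c_1=1/(32\Gamma v_0)$.

At the root, $S$ is a positive multiple of the sum of the signs at depth $2r$. The test $S>z$ is therefore a voting quantizer $g\in\cG_j$. By Lemma~\ref{le:loc} and flatness, $\sum_yP_Y(y)\varphi(y)g(y)\ge c_1$ w.h.p.

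Fix such a $g$, and put $f(x)=\sum_yW(y|x)g(y)\in[0,1]$. For uniform $X$, $\E[\psi f]=\rho_N\E[\varphi g]\ge\rho_0c_1$. Therefore
\[
\E|f-\E f|\ge\mathrm{Var}[f]\ge4c_2,\qquad c_2=(\rho_0c_1)^2/4 .
\]
The positive and negative parts of $f-\E f$ each have mean at least $2c_2$. So each of the sets $\{f\ge\E f+c_2\}$ and $\{f\le\E f-c_2\}$ contains at least $c_2|\X|$ inputs.

For $j\ge4/c_2$, Lemma~\ref{le:level}(b) gives w.h.p.\ two popular types at $\TV$ distance at least $c_2$. Pinsker's inequality then gives $C(\hat W_g)\ge c_2^2/2$. Take $R_0=c_2^2/4$ and $j>2/R_0$, and apply Lemma~\ref{le:level}(a) and (c).

\textbf{Comparison with the Tree:} From now on consider lifts. Let $\mu$ be a law on the pmfs $\pi$ on $\cV$, with mean $q$. Put $\kappa(u,\pi)=\sum_v\kappa(u,v)\pi(v)$, and let $W_\mu$ be the channel with output law $\kappa(u,\pi)\mu(d\pi)$ on input $u$. Then
\begin{align*}
1-\epsilon^*(W_\mu)&=\max_{u^n(\cdot)}\frac1M\int\max_\omega\prod_{i}\kappa(u_i(\omega),\pi_i)\,d\mu^{n},\\
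C(W_\mu)&=\max_P\int\sum_uP(u)\kappa(u,\pi)\ln\frac{\kappa(u,\pi)}{\kappa(P,\pi)}\,d\mu,
\end{align*}
where $\kappa(P,\pi)=\sum_uP(u)\kappa(u,\pi)$. Both right sides are continuous in $(\mu,\kappa)$. Their integrands are convex in each $\pi_i$, or in $\pi$, so both are nondecreasing in the convex order $\preceq$. The same formulas with $\kappa_N$, and with the empirical law $\mu_N$ of $(\pi_y)_{y\in\Y}$, give $\epsilon^*(\tW)$ and $C(\tW)$.

Replace the marks of the tree by their labels and let $N\to\infty$. This gives a labeled tree whose shape is independent of the root label. Reveal the shape to depth $2r$, and reveal each label at depth $2r$ independently with probability $1-e^{-\alpha}$. Let $\mu_r^\alpha$ be the law of the resulting posterior of the root label. By the Markov property, $\mu_r^\infty$ decreases in $\preceq$ to a limit $\mu^*$.

\begin{lemma}\label{le:tree}
Let the random measure $\mu$ be a subsequential limit in distribution of $\mu_N$. Almost surely:
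\begin{enumerate}
\item[(a)] if $t=o(N)$, then $\mu\preceq\mu^*$;
\item[(b)] if $t/N\to\alpha>0$, then $\mu\succeq\mu_r^\alpha$ for all $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
By separability, it suffices to compare, in probability, the integrals of one continuous convex $f\ge0$ for one $r\ge1$.

(a) Draw $\ell$ independent uniform roots $y_i\in\Y$. Call a vertex \emph{interior} if it is at distance less than $2r$ from a root. Let $\pi_i'$ be the posterior of $\tau_{y_i}$ given $F$, the roots, and all labels outside the interior. W.h.p.\ the balls are disjoint trees without pins. In that case the interior labels have posterior proportional to the product of $\kappa_N$ over the tree edges. They are subject to one constraint: the vector $Z$ of interior label counts is known, because the class sizes are fixed.

In $\ell$ independent limiting trees, the law of the labels given the shapes is the product of $\kappa$ over the edges and of $p$ or $q$ over the vertices. The vertex factors are constant once $Z$ and the labels at depth $2r$ are given. By Lemma~\ref{le:loc}, $(\pi_i')_{i\le\ell}$ therefore converges in law to $\pi_i''=P_{\tau_i|O^\ell,Z}$. Here $\tau_i$ is the root label of tree $i$, and $O_i$ is its shape together with its labels at depth $2r$.

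The $\tau_i$ are independent given $O^\ell$. The vector $Z$ has $|\cU|+|\cV|$ nonnegative integer coordinates with means $\mathcal{O}(\ell)$. Hence
\[
\sum_{i\le\ell}I(\tau_i;Z|O^\ell)\le H(Z)=\mathcal{O}(\ln\ell).
\]
By Pinsker's inequality, the average distance from $\pi_i''$ to $P_{\tau_i|O_i}$ vanishes in mean as $\ell\to\infty$. The latter posteriors are i.i.d.\ with law $\mu_r^\infty$. So $\ell^{-1}\sum_if(\pi_i'')\to\int f\,d\mu_r^\infty$ in $L^1$.

For $\xi>0$, the event $E=\{\int f\,d\mu_N\ge\int f\,d\mu_r^\infty+\xi\}$ is a function of $F$. Jensen's inequality gives $\E[\one_Ef(\pi_i')]\ge\E[\one_E\int f\,d\mu_N]$. Thus
\[
\xi\,\PP\{E\}\le\E\Big|\frac1\ell\sum_if(\pi_i')-\int f\,d\mu_r^\infty\Big|.
\]
Let $N\to\infty$ and then $\ell\to\infty$. This gives $\mu\preceq\mu^\infty_r$ for every $r$.

(b) Let $O_y$ be the shape of the ball of radius $2r$ at $y$, with the labels of those vertices at depth $2r$ that are among $J_1,\dots,J_t$. This is a function of $F$. Let $(O,\tau_0)$ be the corresponding observation and root label on the tree.

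By Lemma~\ref{le:loc}, the fraction of outputs with $(O_y,\tau_y)=(o,v)$ tends in $L^1$ to $\PP\{O=o,\tau_0=v\}$. Conditioning on $F$ shows that $N^{-1}\sum_{y:O_y=o}\pi_y(v)$ has the same limit. Apply Jensen's inequality within each group $\{y:O_y=o\}$. For any finite set of values $o$, this bounds $\int f\,d\mu_N$ below by a quantity that tends in probability to $\sum_o\PP\{O=o\}f(P_{\tau_0|O=o})$. Let the finite set grow.
\end{proof}

Apply Theorem~\ref{th:conv} with $t=\lceil\sqrt{nN}\rceil$. If $n=o(N)$, then $t=o(N)$ and $\zeta\to0$. By compactness and Lemma~\ref{le:tree}(a), for each $\xi>0$ we have w.h.p.\ $C(\tW)\le C(W_{\mu^*})+\xi$. For fixed $M$ and $n$, we also have w.h.p.\ $\epsilon^*(\tW)\ge\epsilon^*(W_{\mu^*})-\xi$. A code for all relabelings has $\PP\{\Pe\le\epsilon\}\ge1-\delta>0$ under a random relabeling. So \eqref{eq:c1} and \eqref{eq:c2} imply
\begin{align}
\liminf\epsilon^*_{m,\delta}(W)&\ge\epsilon^*(W_{\mu^*})&&\text{for fixed }M,n,\label{eq:g1}\\
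\epsilon^*_{m,\delta}(W)&\to1&&\text{if }R>C(W_{\mu^*}),\label{eq:g2}
\end{align}
where $n\to\infty$ and $n=o(N)$ in \eqref{eq:g2}.

\textbf{Part (ii):} Let $I_r$ be the information about the root label in the shape and all labels at depth $2r$. The subtrees of the children of a vertex are independent given its label, so information is subadditive over them. A child of the root thus has information at most $as_2I_r$ about its own label from its descendants $2r+1$ levels below. Therefore
\[
I_{r+1}\le\E\min\{\ln|\cV|,\ \Delta\,as_1s_2I_r\},\quad\Delta\sim\mathrm{Poisson}(b).
\]
Suppose $I_r\downarrow I>0$. Then $s_1s_2>0$, and since $\Delta$ is unbounded, $I<abs_1s_2I\le I$, a contradiction. So $\mu^*$ is the point mass at $q$. Then $C(W_{\mu^*})=0$ and $\epsilon^*(W_{\mu^*})=1-1/M$, which a constant decoder attains on any channel. Now use \eqref{eq:g1} and \eqref{eq:g2}.\hfill$\square$

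\section{Proof of Theorem~\ref{th:bsc}}\label{ap:bsc}

Identify a posterior with its mean $x\in[-1,1]$. A symmetric law $\nu$ of $x$ represents a binary-input symmetric channel, and $\preceq$ is the degradation order. Put
\[
\Phi_\nu(z)=\int\max\{|x|,z\}\,d\nu,\qquad z\in[0,1].
\]
For symmetric laws, $\nu\preceq\nu'$ if and only if $\Phi_\nu\le\Phi_{\nu'}$. Call $\nu$ \emph{trivial} if it is the point mass at $0$. Write $\lambda\circ\nu$ for the law of $\lambda x$, which represents $\nu$ preceded by a BSC with crossover probability $(1-\lambda)/2$. Write $\nu^{*\Delta}$ for $\Delta$ independent observations through $\nu$.

Let $\cT_c\nu$ be the mixture of $(\theta\circ\nu)^{*\Delta}$ over $\Delta\sim\mathrm{Poisson}(c)$. It is monotone and weakly continuous in $(c,\nu)$. Conditioned on the label $+1$, it is the update \eqref{eq:bp}, by Bayes' rule. With $\cT=\cT_b\cT_a$, we have $\mu_r^\alpha=\cT^r\mu_0^\alpha$. So $A^*$ is well defined, $\cT\mu^*=\mu^*$, and $W^*=W_{\mu^*}$. The converse halves of (i) and (ii) are \eqref{eq:g1} and \eqref{eq:g2}.

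\textbf{Threshold:} If $ab\theta^4\le1$, the proof of Theorem~\ref{th:thr}(ii) shows that $\mu^*$ is trivial. Otherwise, run the linear recursion of Appendix~\ref{ap:thr} on the labeled tree, with $S$ equal to the label at depth $2r$. The second moments follow \eqref{eq:ks} with $\rho_0=\theta$. So the root has $\E[\tau_0S]=1$, with $\E S^2$ bounded in $r$. By the Cauchy--Schwarz inequality, $\int x^2d\mu_r^\infty\ge1/\E S^2$. Hence $\mu^*$ is nontrivial, which proves (iii).

\textbf{Convergence from Any Nontrivial Start:} We claim that $\cT^r\nu_0\to\mu^*$ for every nontrivial symmetric $\nu_0$. We follow the degradation index argument of \cite{YP}, adapted to alternating degrees. The stringy tree lemma (\cite{EKPS}; see \cite[Theorem~8]{YP}) states that
\[
\lambda\circ(\nu^{*\Delta})\preceq(\lambda\circ\nu)^{*\Delta}
\]
for all symmetric $\nu$, $\lambda\in[0,1]$ and integers $\Delta\ge0$. It gives $\lambda\circ\cT_c\nu\preceq\cT_c(\lambda\circ\nu)$.

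If $\nu$ is nontrivial and $0<\lambda<1$, the corresponding inequality for $\Phi$ is strict at every $z<1$. Indeed, it holds for each $\Delta$. As $\Delta\to\infty$, the larger side tends to $1$, while the smaller side is at most $\max\{\lambda,z\}$. Every $\Delta$ has positive probability.

Since $\cT^r\nu_0\preceq\mu_r^\infty$, the claim is clear if $\mu^*$ is trivial. Otherwise, let $\lambda_r$ be the largest $\lambda\in[0,1]$ with $\lambda\circ\mu^*\preceq\cT^r\nu_0$. A hard decision degrades $\nu_0$ to a BSC, which shows that $\lambda_0\ge\int|x|\,d\nu_0>0$. Also
\[
\lambda_r\circ\mu^*\preceq\cT(\lambda_r\circ\mu^*)\preceq\cT^{r+1}\nu_0,
\]
so $\lambda_r$ increases to a limit $\lambda$.

Suppose $\lambda<1$, and put $z_0=(1+\lambda)/2$. Then $\Phi_{\cT(\lambda\circ\mu^*)}-\Phi_{\lambda\circ\mu^*}$ has a positive minimum on $[0,z_0]$. Weak convergence implies uniform convergence of $\Phi$. So for some $\lambda'\in(\lambda,z_0)$ and all large $r$,
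\[
\Phi_{\cT(\lambda_r\circ\mu^*)}\ge\Phi_{\lambda'\circ\mu^*}\quad\text{on }[0,z_0].
\]
This also holds on $[z_0,1]$, where the right side equals $z$. Thus $\lambda_{r+1}\ge\lambda'>\lambda$, a contradiction. So $\lambda_r\to1$, and $\lambda_r\circ\mu^*\preceq\cT^r\nu_0\preceq\mu_r^\infty$ proves the claim.

\textbf{Achievability:} Let $\mu^*_{(j)}$ be $\mu^*$ for the degrees $(1-1/j)a$ and $(1-1/j)b$. As $j\to\infty$, these laws increase to a fixed point of $\cT$. If $ab\theta^4>1$, this fixed point is nontrivial by (iii), and the claim shows that it is $\mu^*$. Otherwise all these laws are trivial. In both cases $\mu^*_{(j)}\to\mu^*$.

Relabel $W$ at random and consider the pinned channel of level $j$. By Lemma~\ref{le:level}(a), Lemma~\ref{le:tree}(b) and the claim, every subsequential limit of $\mu_N$ dominates $\mu^*_{(j)}$ almost surely. Fix $\xi>0$ and take $j$ large. By Lemma~\ref{le:sim}, w.h.p.\ some $g\in\cG_j$ has $C(\hat W_g)\ge C^*-\xi$. For fixed $M$ and $n$, the same lemma and \eqref{eq:ach} give $\hat\epsilon\le\epsilon^*(W^*)+\xi$ w.h.p. For $n\to\infty$ and $R<C^*$, Lemma~\ref{le:level}(c) gives $\hat\epsilon\to0$ in probability.

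The law of $\hat\epsilon$ is the same for every relabeling. By \eqref{eq:cert}, these bounds therefore hold for $\Pe$ on every relabeling with probability at least $1-\delta_0-o(1)$, which exceeds $1-\delta$ for large $N$.\hfill$\square$

\section{Proof of Corollary~\ref{cor}}\label{ap:cor}

Use the output law of $W^*$ under uniform inputs as the reference law. For every codeword, the information density is then a sum of $n$ i.i.d.\ copies of $\ln(1+\theta BA^*)$. These are bounded, and $V^*>0$ because $A^*$ is not identically zero. Put $\Lambda_n=nC^*-\sqrt{nV^*}\mathcal{Q}^{-1}(\epsilon)$.

As in \cite{PPV}, Shannon's random coding bound, the metaconverse and the Berry--Esseen theorem give a constant $c$ with the following property for large $n$. We have $\epsilon^*(W^*)<\epsilon$ at $M_-=\lfloor n^{-c}e^{\Lambda_n}\rfloor$, and $\epsilon^*(W^*)>\epsilon$ at $M_+=\lceil n^{c}e^{\Lambda_n}\rceil$.

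Fix such an $n$. By Theorem~\ref{th:bsc}(i), $M_-$ is achievable for all large $N$. The bound \eqref{eq:c1} does not depend on $M$, and $\epsilon^*(\tW)$ is nondecreasing in $M$. The proof of \eqref{eq:g1} therefore excludes all $M\ge M_+$ at once for large $N$.\hfill$\square$

\end{document}
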